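# Minimum Variance Tracking in Heavy-Tailed Noise via Weighting Coefficient Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recursive weighted extended least squares controller with occasional probing is analysed for square, minimum phase ARMAX plants with unit delay that satisfy the usual passivity condition. The noise is either a martingale difference sequence with bounded conditional variance (α = 2), or conditionally symmetric with a bounded conditional moment of known order α ∈ (0,2). For every bounded deterministic reference, the accumulated squared difference between the tracking error and the noise is almost surely at most $\Gamma_n(\log n)^{2/\alpha+o(1)}$. Here $\Gamma_n$ measures the largest squared noise sample relative to the noise energy preceding it. For almost every plant in a first order family, with independent noise having smooth densities, no controller improves on this by more than a power of $\log n$.

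The bound is $(\log n)^{1+o(1)}$ for centred i.i.d. noise of finite variance and is polylogarithmic for Cauchy noise. For symmetric i.i.d. noise with a moment of order α < 2, the optimal exponent of $n$ is $2/\alpha-1$. A counterexample shows that the rate $n^{1/2+\varepsilon}$, stated by Kumar and Moore under second moment conditions alone, cannot be guaranteed by any controller.

## 1. INTRODUCTION

A minimum variance controller that knows the plant makes the output $z_k$ differ from the reference $z_k^*$ by exactly the new noise sample $w_k$. The cost of adaptation is therefore the regret

$$R_n=\sum_{k=1}^n|e_k|^2,\qquad e_k=z_k-z_k^*-w_k,$$

which is meaningful even when the noise has no variance. Large noise samples harm an adaptive controller in two ways. They corrupt the parameter estimates, and they enter the regressor, where they multiply the existing parameter error.

The objective of this paper is to show that a suitable selection of weighting coefficients reduces the first effect to logarithmic factors, and to determine the unavoidable cost of the second.

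Kumar and Moore [1], building on [2], selected the weights of extended least squares from a stability measure of the estimator. Their Theorem 3.2 states that $\sum k^{-1/2-\varepsilon}|e_k|^2<\infty$ under passivity and minimum phase conditions. The noise there is a martingale difference sequence with bounded conditional variance and bounded average energy.

Later work obtained better rates when the noise has a conditional moment of order above two. Lai and Wei proved logarithmic estimation bounds [3] and, under further conditions and with probing, logarithmic regret [4]. Guo and Chen [5] obtained $R_n=O(n^\varepsilon d_n)$ for extended least squares trackers, where $d_n$ majorizes $|w_n|^2$. Guo [6] proved logarithm laws for scalar ARX plants. Recently Liu [7] proved $R_n=O(\log n)$ for the unmodified scalar regulator with unknown gain, under a coprimeness condition.

The weighted algorithm of Bercu and Duflo [8, 9] also admits white noise with only a second moment. For such noise, Bercu and Vazquez [10, Theorem 4.2] obtain an excess cost $o((\log n)^{1+\varepsilon})$. They require a strongly controllable ARX plant, a known leading input coefficient, and a reference of energy $o(n)$. All these results need finite variance.

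The contributions here concern square, minimum phase ARMAX plants with unit delay, under the passivity condition and with a bounded deterministic reference. All coefficients are unknown, and no coprimeness is assumed.

- The first is an estimation bound of the Lai–Wei type that holds for conditionally symmetric noise with a moment of any positive order α.
- The second is the pathwise bound $R_n\le\Gamma_n(\log n)^{2/\alpha+o(1)}$, with $\Gamma_n$ defined in (2.3). Under the noise conditions of [1] and a nondegenerate sample covariance, it replaces $n^{1/2+\varepsilon}$ by $\log n\,(\log\log n)^5$. Symmetry is not needed in this case.
- The third is a lower bound for all controllers, which shows that $\Gamma_n$ is the correct quantity up to logarithms for a first order family with independent, smoothly distributed noise.
- The last is a counterexample showing that the tracking rate in [1] is false without an additional hypothesis on the noise.

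Several ingredients come from earlier work. Clipping of innovations goes back to [11, 12], and thresholds depending on the regressor are used for heavy-tailed bandits in [13, 14]. That heavy-tailed noise is itself a strong source of information is known in time series analysis [15]. The passivity argument follows [1, 3], occasional probing follows [4], and the trace estimate in the stability proof is from [5]. Moving the estimate within its confidence ellipsoid follows [16, 6]. Lower bounds for almost every parameter are in the spirit of [17].

Section 2 describes the algorithm, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 concludes.

## 2. SIGNAL MODEL, ADAPTIVE ALGORITHM AND CONVERGENCE CONDITIONS

We write $a\lesssim b$ if, almost surely, $a\le Kb$ for all sufficiently large values of the time or level index. The finite constant $K$ may depend on the sample path, but not on indices or test vectors. Matrix norms are Frobenius norms.

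**Signal Model Class.** With $z_k,u_k,w_k\in\mathbb R^p$, known order bounds and zero initial conditions, let

$$z_k=\sum_{j=1}^{n_a}A_jz_{k-j}+\sum_{j=1}^{n_b}B_ju_{k-j}+\sum_{j=1}^{n_c}C_jw_{k-j}+w_k=\theta'x_k+w_k,\qquad k\ge1. \tag{2.1}$$

The vector $x_k\in\mathbb R^d$ stacks the past outputs, inputs and noises. The reference $z_k^*$ is deterministic and bounded.

**Noise Conditions.** The sequences $u_k,w_k$ are adapted to a filtration $\mathcal F_k$. For a known $\alpha\in(0,2]$ and an unknown constant $\mu$,

$$\mathbb E[\,|w_k|^\alpha\mid\mathcal F_{k-1}]\le\mu . \tag{2.2}$$

In addition, one of the following holds.

- (N1) $\alpha=2$ and $\mathbb E[w_k\mid\mathcal F_{k-1}]=0$.
- (N2) $\alpha<2$, and $w_k$ and $-w_k$ have the same conditional law given $\mathcal F_{k-1}$.

By the Borel–Cantelli lemma, $|w_k|\lesssim k^{2/\alpha}$. Define

$$S_k=\sum_{j\le k}w_jw_j',\qquad \Gamma_n=1+\max_{k\le n}w_k'(I+S_{k-1})^{-1}w_k . \tag{2.3}$$

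**Passivity Condition.** With $C(\lambda)=I+\sum_jC_j\lambda^j$, we require

$$\det C(\lambda)\ne0\ \ (|\lambda|\le1),\qquad C(\lambda)^{-1}+(C(\lambda)^{-1})^*-I>0\ \ (|\lambda|=1).$$

If $q_k=\xi_k+\sum_jC_j\xi_{k-j}$ with zero initial conditions, Parseval's identity then gives

$$\sum_{k\le n}(|q_k|^2+|\xi_k|^2)\lesssim\sum_{k\le n}q_k'(2\xi_k-q_k). \tag{2.4}$$

**Minimum Phase Condition.** We require $\det\sum_jB_j\lambda^{j-1}\neq0$ for $|\lambda|\le1$.

The regressor obeys $x_k=\Phi_0x_{k-1}+G_0w_{k-1}+Uu_{k-1}$ for constant matrices $\Phi_0,G_0$. Here $U$ places $u_{k-1}$ in its block, so that $\theta'U=B_1$. Eliminating $u_{k-1}$ gives

$$x_k=\Phi x_{k-1}+Gw_{k-1}+F\theta'x_k,\qquad \theta'x_k=z_k^*+e_k, \tag{2.5}$$

where $F=UB_1^{-1}$, $\Phi=(I-F\theta')\Phi_0$ and $G=(I-F\theta')G_0$.

The matrix $\Phi$ is stable. Indeed, in its free motion the output and noise blocks vanish after finitely many steps, and then $\sum_jB_ju_{k-j}=0$. Let $\mathcal R$ be the span of the columns of $\Phi^jF$, $0\le j<d$. It is $\Phi$-invariant and contains the range of $U$.

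**Parameter Estimation.** Each step has an integer *level* $i_k$, specified below. Put

$$\ell(i)=(i^42^i)^{2/\alpha},\qquad \ell_k=\ell(i_k),\qquad \tau_k=(i_k\ell_k)^{1/2}.$$

Let $\hat x_k$ be $x_k$ with each $w_j$ replaced by its estimate $\hat w_j$, where $\hat w_j=0$ for $j\le0$. Starting from $\hat\theta_1=0$, define

$$\begin{aligned}
P_k&=\Big(\ell_kI+\sum_{j<k}\hat x_j\hat x_j'\Big)^{-1},& P_k^+&=(P_k^{-1}+\hat x_k\hat x_k')^{-1},\\
\tilde z_k&=z_k-\hat\theta_k'\hat x_k,& \hat\theta_k^+&=\hat\theta_k+\gamma_kP_k^+\hat x_k\tilde z_k',\\
\hat w_k&=z_k-\hat\theta_k^{+\prime}\hat x_k,& \hat\theta_{k+1}&=P_{k+1}(P_k^+)^{-1}\hat\theta_k^+ .
\end{aligned}\tag{2.6}$$

Unless the level changes, $P_{k+1}=P_k^+$ and $\hat\theta_{k+1}=\hat\theta_k^+$. The stability measure of [1] and its normalized form are

$$h_k=\hat x_k'P_k\hat x_k,\qquad f_k=\hat x_k'P_k^+\hat x_k=h_k/(1+h_k).$$

**Weighting Coefficient Selection.** We take

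$$\gamma_k=\begin{cases}\min\{1,\tau_k/|\tilde z_k|\}&\text{under (N2), if } f_k\le1/i_k,\\ 1&\text{otherwise.}\end{cases} \tag{2.7}$$

Let $i_1=1$ and $\mathcal I_i=\{k:i_k=i\}$. After a step $k\in\mathcal I_i$, the level rises by one if any of the following holds, and otherwise stays the same:

$$\text{(a) }\log(k+1)>2^i,\qquad
\text{(b) }\sum_{j\in\mathcal I_i,\,j\le k}f_j>i2^i,\qquad
\text{(c) }\sum_{j\in\mathcal I_i,\,j\le k,\,\gamma_j<1}f_j>\frac1i . \tag{2.8}$$

Thus $i_k$ and $f_k$ are $\mathcal F_{k-1}$-measurable, $\log k\le2^{i_k}$, and $\sum_{k\in\mathcal I_i}f_k\le2i2^i$.

**Minimum Variance Control.** Write $\hat x_k=\hat x_k^0+Uu_{k-1}$, $\hat B_k=\hat\theta_k'U$ and $\Pi_k=(\ell_kU'P_kU)^{1/2}$. Take a measurable polar decomposition $\hat B_k\Pi_k^{-1}=\Omega_kN_k$, with $\Omega_k$ orthogonal and $N_k\ge0$. Set

$$\bar\theta_k=\begin{cases}\hat\theta_k&\text{if }N_k\ge I,\\ \hat\theta_k+\ell_kP_kU\Pi_k^{-1}\Omega_k'&\text{otherwise.}\end{cases} \tag{2.9}$$

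Then $\bar B_k=\bar\theta_k'U$ equals $\Omega_kN_k\Pi_k$ or $\Omega_k(N_k+I)\Pi_k$ respectively, and is invertible. The control is

$$u_{k-1}=\bar B_k^{-1}(z_k^*-\bar\theta_k'\hat x_k^0)+b_k . \tag{2.10}$$

**Probing.** The term $b_k$ is zero except at the impulses now described. Put $Q_k=\ell_k(i_k+h_k)$. Probing takes place in *cycles*, each of which has an *energy*. Let $E_k$ be the energy of the last cycle completed before step $k$, or zero if there is none.

If step $t$ is not in an earlier cycle and $Q_t>E_t$, a cycle starts at $t$. With $L=i_t2^{i_t}$, it occupies the steps $t\le k<t+(p+1)L$. Its energy and its impulses are

$$E^+=\min\Big\{2\max_{t\le k<t+L}Q_k,\ t^{6/\alpha}\Big\},\qquad b_{t+aL}=\sqrt{E^+}\,\mathbf e_a\quad(a=1,\dots,p), \tag{2.11}$$

where the $\mathbf e_a$ are the coordinate vectors.

The impulses excite the subspace $\mathcal R$. The excitation supplied by the noise is described by the next lemma, which is proved in the Appendix.

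**Lemma 2.1.** *Assume the noise conditions. Let $\Phi$ be any stable $d\times d$ matrix and $G$ any $d\times p$ matrix. Let $x_k^w=\Phi x_{k-1}^w+Gw_{k-1}$ with zero initial conditions, and let $x_k^*$ be deterministic and bounded. Then for large $i$, uniformly in $n\le\exp2^i$ and $v\in\mathbb R^d$,*

$$\Big(\sum_{j\ge0}\max_{m\le n}|v'\Phi^jGw_m|\Big)^2\lesssim\Gamma_n\Big(\ell(i)|v|^2+\sum_{k\le n}\big(v'(x_k^w+x_k^*)\big)^2\Big).$$

**Remarks.** 1. In contrast with [1], the weight multiplies only the innovation, and it is reduced only when the stability measure is small.

2. Clipping inserts a varying gain in the error system and can destroy passivity. Rule (2.8c) limits the total influence of the clipped steps, which allows the usual passivity condition to be retained.

## 3. CONVERGENCE ANALYSIS

The first theorem concerns the estimator under an arbitrary adapted input, and the second concerns the closed loop. Put

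$$D_k=\tilde z_k-w_k,\qquad V_k=\operatorname{tr}\{(\theta-\hat\theta_k)'P_k^{-1}(\theta-\hat\theta_k)\},\qquad r_n=n+\sum_{k\le n}|\hat x_k|^2 .$$

Since $f_k\le\log(\det P_k/\det P_k^+)$, telescoping within a level gives

$$\sum_{k\in\mathcal I_i,\,k\le n}f_k\le d\log r_n . \tag{3.1}$$

**Theorem 3.1.** *Under the noise and passivity conditions, the scheme (2.6)–(2.8) has the following properties almost surely, for any adapted input.*

*(i) $V_n\lesssim\ell_n$.*

*(ii) $\displaystyle\sum_{k\le n}\Big(|\hat x_k-x_k|^2+\frac{|D_k|^2}{1+h_k}\Big)\lesssim\ell_n$.*

*(iii) Rule (2.8c) applies only finitely often, and $\ell_n\lesssim(\log r_n)^{2/\alpha}(\log\log r_n)^{8/\alpha}$.*

*Proof.* **Results (i) and (ii).** Define

$$\psi_k=\gamma_k\tilde z_k,\qquad \omega_k=\psi_k-D_k,\qquad \xi_k=\hat w_k-w_k,\qquad q_k=(\theta-\hat\theta_k^+)'\hat x_k .$$

By (2.1) and (2.6), $q_k=\xi_k+\sum_jC_j\xi_{k-j}$ and

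$$\xi_k=D_k-f_k\psi_k,\qquad (1-f_k)\psi_k=\xi_k+\omega_k,\qquad q_k=\bar q_k-f_k\omega_k, \tag{3.2}$$

where $\bar q_k=(\theta-\hat\theta_k)'\hat x_k-f_kD_k$ is $\mathcal F_{k-1}$-measurable. Define $V_k^+$ like $V_k$, using $\hat\theta_k^+$ and $P_k^+$. Expanding the update gives

$$\begin{aligned}V_k^+-V_k&=|q_k|^2-2(1-f_k)q_k'\psi_k-f_k(1-f_k)|\psi_k|^2\\&=-q_k'(2\xi_k-q_k)-f_k(1-f_k)|\psi_k|^2-2q_k'\omega_k .\end{aligned}$$

Completing the square in the last equation of (2.6) gives

$$V_{k+1}\le V_k^++(\ell_{k+1}-\ell_k)\|\theta\|^2 . \tag{3.3}$$

By (3.2), $(1-f_k)|D_k|^2\le2|\xi_k|^2+2f_k(1-f_k)|\psi_k|^2$. Summing and using (2.4), we obtain

$$Y_n:=\max_{k\le n}V_k^++\sum_{k\le n}\big(|q_k|^2+|\xi_k|^2+(1-f_k)|D_k|^2\big)\lesssim\ell_n+\max_{m\le n}\Big|\sum_{k\le m}q_k'\omega_k\Big| . \tag{3.4}$$

Let $\pi_k$ be the identity under (N1), and the projection on the centred ball of radius $\tau_k$ under (N2). Put $w_k^\circ=\pi_k(w_k)$ and $\eta_k=\omega_k-w_k^\circ$. Then

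$$q_k'\omega_k=\bar q_k'w_k^\circ-f_k(w_k^\circ+\eta_k)'w_k^\circ+q_k'\eta_k . \tag{3.5}$$

The $w_k^\circ$ are martingale differences. At level $i$ their conditional second moments are at most $\mu\tau_k^{2-\alpha}\le\mu\,\ell(i)\,i^{-3}2^{-i}$. By Markov's inequality, each of the bounds

$$\sum_{k\in\mathcal I_i}f_k|w_k^\circ|^2\le\ell(i),\qquad \sum_{k\in\mathcal I_i}f_k1\{|w_k|>\tau_k/2\}\le\frac1i \tag{3.6}$$

fails with probability at most $8\mu i^{-2}$. Hence both hold for all large $i$.

Next let $a_k=\ell_k+\sum_{j\le k}|\bar q_j|^2$. Since $\sum_{k\in\mathcal I_i}|\bar q_k|^2/a_k^2\le1/\ell(i)$, the martingale $\sum\bar q_k'w_k^\circ/a_k$ is bounded in $L^2$. Kronecker's lemma and (3.2) yield

$$\max_{m\le n}\Big|\sum_{k\le m}\bar q_k'w_k^\circ\Big|=o(a_n),\qquad a_n\le\ell_n+2Y_n+4\sum_{k\le n}f_k(|w_k^\circ|^2+|\eta_k|^2). \tag{3.7}$$

It remains to treat $\eta_k$, which vanishes under (N1). Under (N2), take $k\in\mathcal I_i$ with $i$ large.

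- If $f_k>1/i$, then $\gamma_k=1$, and (3.6) forces $|w_k|\le\tau_k/2$. So $\eta_k=0$.
- If $f_k\le1/i$, then $\eta_k=\pi_k(w_k+D_k)-\pi_k(w_k)-D_k$. So $|\eta_k|\le2|D_k|$, and $\eta_k=0$ unless $\gamma_k<1$ or $|w_k|>\tau_k$.

By (2.8c) and (3.6), the $f_k$ with $k\in\mathcal I_i$ and $\eta_k\ne0$ sum to at most $3/i$. Let $Y(i)$ be the value of $Y_n$ at the end of level $i$. We have $|q_k|^2\le f_kV_k^+$ and $\sum_{k\in\mathcal I_i}|\eta_k|^2\le8Y(i)$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{k\in\mathcal I_i}\big(|q_k||\eta_k|+f_k|\eta_k|^2\big)\lesssim i^{-1/2}Y(i). \tag{3.8}$$

Since $\ell(i+1)\ge2\ell(i)$, relations (3.4)–(3.8) combine to give

$$Y(i)\lesssim\ell(i)+\sum_{l\le i}l^{-1/2}Y(l).$$

As $\sum_{l\le i}l^{-1/2}\ell(l)=o(\ell(i))$, this implies

$$Y(i)/\ell(i)\le K+o(1)\max_{l\le i}Y(l)/\ell(l).$$

Hence $Y(i)\lesssim\ell(i)$. Together with (3.3), this proves (i) and (ii).

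**Result (iii).** If $k$ is large and $f_k\le1/i_k$, then (ii) gives $|D_k|\le\tau_k/2$. Thus $\gamma_k<1$ implies $|w_k|>\tau_k/2$, and (3.6) excludes (2.8c). For large $n$, level $i_n-1$ therefore ended by (2.8a) or (2.8b). Then (3.1) gives $2^{i_n}\lesssim\log r_n$. ∇∇∇

**Theorem 3.2.** *Assume the noise, passivity and minimum phase conditions, and let the reference be deterministic and bounded. Then the controller (2.6)–(2.11) gives, almost surely,*

$$R_n=O\big(\Gamma_{n-1}(\log n)^{2/\alpha}(\log\log n)^{1+8/\alpha}\big). \tag{3.9}$$

*Moreover, $\sum_{k\le n}(|z_k|^2+|u_k|^2)=O(n)$ almost surely on the event $\sum_{k\le n}|w_k|^2=O(n)$.*

*Proof.* **Step 1: stability.** The matrix $(\ell_kP_k)^{1/2}U\Pi_k^{-1}$ has orthonormal columns. Hence

$$|(\bar\theta_k-\hat\theta_k)'v|^2\le\ell_kv'P_kv\le|v|^2.$$

With Theorem 3.1(i), this gives $\|\bar\theta_k\|\lesssim1$. Theorem 3.1(i) also gives

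$$|(B_1-\hat B_k)u|\lesssim|\Pi_ku|,\qquad u\in\mathbb R^p. \tag{3.10}$$

In both cases of (2.9), $|\bar B_ku|\ge\max\{|\hat B_ku|,|\Pi_ku|\}$. So $|B_1u|\lesssim|\bar B_ku|$, and $\|\bar B_k^{-1}\|\lesssim1$. It follows from (2.10) and Theorem 3.1(ii) that

$$|\hat x_k-Ub_k|+|x_k-Ub_k|\lesssim|x_{k-1}|+|w_{k-1}|+\sqrt{\ell_k}. \tag{3.11}$$

The control law gives

$$e_k=D_k+(\hat\theta_k-\bar\theta_k)'\hat x_k+\bar B_kb_k, \tag{3.12}$$

so $|e_k|^2\lesssim\ell_k(1+h_k)+|b_k|^2$. Put $\delta_k=\ell_k\operatorname{tr}(P_k-P_k^+)$. Then

$$\ell_kh_k\le\ell_k+\delta_k|\hat x_k|^2,\qquad \sum_{k\in\mathcal I_i}\delta_k\le d.$$

Choose a norm $|\cdot|_*$ in which $\Phi$ contracts by a factor $\rho_0<1$. By (2.5) and (3.11), for large $k$,

$$|x_k|_*\le(\rho_0+K\sqrt{\delta_k})|x_{k-1}|_*+K(\sqrt{\ell_k}+|w_{k-1}|+|b_k|). \tag{3.13}$$

Fix a nonrandom $\rho\in(\rho_0,1)$. Since $\rho_0+K\sqrt\delta\le\rho e^{K'\delta}$ for some $K'$, the product of the gains over steps $j+1,\dots,k$ is at most $\rho^{k-j}e^{K'd(1+i_k-i_j)}$.

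The noise and the impulses grow at most polynomially. Hence $\log r_k\lesssim i_k+\log k\lesssim2^{i_k}$, and by (3.1) rule (2.8b) applies only finitely often. All late levels therefore end by (2.8a), so that

$$i_k=\lceil\log_2\log k\rceil\quad\text{for large }k. \tag{3.14}$$

In particular, $x_k$ grows at most polynomially, and the level changes at most once between $k/2$ and $k$. Iterating (3.13) from $\lceil k/2\rceil$ gives

$$|x_k|+|\hat x_k|\lesssim\sqrt{\ell_k}+\sum_{j\le k}\rho^{k-j}(|w_{j-1}|+|b_j|). \tag{3.15}$$

**Step 2: signal sizes during a cycle.** There are infinitely many cycles, because $Q_k\to\infty$. Consider a late one, starting at $t$, and write $i=i_t$ and $\ell=\ell_t$. By (3.14), $i_k$ and $\ell_k$ are comparable with $i$ and $\ell$ for $t/2\le k\le2t$. This range contains the cycle.

Since $L\ge i\log t$, the factor $\rho^L$ decays faster than every power of $t$. Consequently, the impulses whose age is at least $L-1$, each measured with the $L$ of its own cycle, contribute a bounded amount to (3.15). So does the noise before $t$, once $k\ge t+L-1$.

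Using $Q_k\le i_k\ell_k+|\hat x_k|^2$, we find

$$\max_{t\le k<t+L}Q_k\lesssim i\ell+\max_{k\le2t}|w_k|^2\lesssim t^{4/\alpha}. \tag{3.16}$$

The cap in (2.11) is therefore inactive, and $E^+\ge2Q_t>2E_t$. If the cycle is the $J$th one started at level $i$, it follows that $Q_t\ge2^{J-1}\ell$ and $J\le i2^i$.

The start of a cycle is a predictable time. By (2.2), the probability that the $J$th cycle of level $i$ exists and contains a sample with $|w_k|^2>2^J\ell$ is at most $(p+1)\mu i^{-3}2^{-J\alpha/2}$. This is summable over $i$ and $J$. Hence, throughout every late cycle,

$$|w_k|^2\le2Q_t,\qquad Q_k\lesssim E^+ . \tag{3.17}$$

The second bound follows from (2.11) for $k<t+L$, and from (3.15) afterwards.

**Step 3: excitation by a cycle.** Put $\|v\|_k^2=v'P_k^{-1}v$, which is nondecreasing in $k$. By Theorem 3.1(ii),

$$\ell_k|v|^2+\sum_{j<k}(v'x_j)^2\lesssim\|v\|_k^2 . \tag{3.18}$$

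Let $t_a=t+aL$ and $M=\sqrt{E^+}\ge\sqrt{i\ell}$. In every late cycle,

$$|w_j|\le\sqrt\ell\,\rho^{-(t_a+d-j)/2}\qquad(t\le j\le t_a+d,\ 1\le a\le p).$$

Indeed, by (2.2) the probability of a violation in one of the first $i2^i$ cycles of level $i$ is $O(i^{-3})$. It follows from (3.15) that $|x_{t_a-1}|\lesssim\sqrt\ell$, and that $|x_{t_a+j}|\lesssim M$ for $0\le j<d$.

Form the matrices $X_j=[x_{t_1+j},\dots,x_{t_p+j}]$ and $\Sigma_j=\theta'X_j$. By (3.11), $\Sigma_0=MB_1+O(\sqrt\ell)$. Thus $\|\Sigma_0^{-1}\|\lesssim1/M$, while $\|\Sigma_j\|\lesssim M$. By (2.5),

$$X_j=\sum_{l=0}^j\Phi^lF\,\Sigma_{j-l}+O(\sqrt\ell),\qquad 0\le j<d.$$

Solve for the term $l=j$ and use (3.18). For every $k$ after the cycle,

$$M|v'\Phi^jF|\lesssim\|v\|_k+\sum_{l<j}M|v'\Phi^lF|.$$

Induction gives $M|v'\Phi^jF|\lesssim\|v\|_k$ for $j<d$. Therefore

$$(v'y)^2\lesssim|y|^2\,\|v\|_k^2/E_k\qquad(y\in\mathcal R,\ v\in\mathbb R^d). \tag{3.19}$$

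**Step 4: regret in terms of the energies.** Let $E_k^+$ be the energy of the last cycle begun at or before $k$. Outside cycles we have $Q_k\le E_k=E_k^+$. With (3.17) and the doubling of the energies, this gives

$$Q_k\lesssim E_k^+,\qquad \sum_{j\le k}|b_j|^2\lesssim E_k^+ . \tag{3.20}$$

Also $E_k\gtrsim i_k\ell_k$. This is clear outside cycles, and within a cycle started at $t$ we have $E_k=E_{t-1}^+\gtrsim Q_{t-1}$.

Since the range of $U$ lies in $\mathcal R$, (3.19) gives $\|\Pi_k\|^2\lesssim\ell_k/E_k\to0$. By (3.10), $\hat B_k\to B_1$. Hence eventually $N_k\ge I$ and $\bar\theta_k=\hat\theta_k$. Using (3.12), and applying Theorem 3.1(ii) to each level, we obtain

$$R_n\lesssim\sum_{l\le i_n}\ \max_{k\in\mathcal I_l,\,k\le n}Q_k+\sum_{k\le n}|b_k|^2 . \tag{3.21}$$

**Step 5: bounding the energies.** Return to a late cycle starting at $t$. Write $E=E_t$ and $\bar h_k=\max_{t\le j\le k}h_j$. By (3.20) and (3.21),

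$$R_{t-1}\lesssim iE,\qquad R_k\lesssim iE+\ell\bar h_k\quad(t\le k<t+L). \tag{3.22}$$

Split $x_k=x_k^w+x_k^*+x_k^e$ into the responses of (2.5) to $w$, $z^*$ and $e$. The last two lie in $\mathcal R$. The sequence $x_k^*$ is deterministic and bounded, and $\sum_{j\le k}|x_j^e|^2\lesssim R_k$. By (3.18), (3.19) and (3.22),

$$\ell|v|^2+\sum_{k<t}\big(v'(x_k^w+x_k^*)\big)^2\lesssim(1+R_{t-1}/E)\|v\|_t^2\lesssim i\|v\|_t^2 .$$

For $t\le k<t+L$, we bound the squares of the parts of $v'\hat x_k$ by multiples of $\|v\|_t^2$.

- The response to the noise before $t$ contributes $O(i\Gamma_{t-1})$, by Lemma 2.1 with $n=t-1$.
- The response to $w_t,\dots,w_{k-1}$ contributes $O(Q_t/\ell)$, by (3.17). It is absent when $k=t$.
- The part $x_k^*+x_k^e$ contributes $O((1+R_k)/E)=O(i+\bar h_k/i)$, by (3.19), (3.22) and $E\gtrsim i\ell$.
- The error $\hat x_k-x_k$ contributes $O(1)$.

Since $h_k\le\sup_v(v'\hat x_k)^2/\|v\|_t^2$, it follows that

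$$\bar h_k\lesssim i\Gamma_{t-1}+1\{k>t\}\,Q_t/\ell+\bar h_k/i .$$

For large $i$ the last term can be absorbed on the left. Taking $k=t$ gives $Q_t\lesssim i\ell\Gamma_{t-1}$. Taking $k=t+L-1$ then gives $E^+\lesssim i\ell\Gamma_{t-1}$.

Thus $E_k^+\lesssim i_k\ell_k\Gamma_{k-1}$. Substitute this in (3.20) and (3.21), and use the geometric growth of $\ell(l)$. The result is $R_n\lesssim i_n\ell_n\Gamma_{n-1}$, which is (3.9) by (3.14).

Finally, suppose that $\sum_{k\le n}|w_k|^2=O(n)$. Then (3.16) gives $E_k^+=O(k)$. Since a late level $l$ ends at $\lfloor\exp2^l\rfloor$, (3.21) gives $R_n=O(n)$. The stability of (2.5) yields $\sum_{k\le n}|x_k|^2=O(n)$, and the last assertion follows. ∇∇∇

**Corollary 3.1.** *Under the conditions of Theorem 3.2, the following hold almost surely.*

*(a) Under (N1), suppose that $\operatorname{tr}S_n=O(n)$ and $\liminf\lambda_{\min}(S_n)/n>0$, or that the noise is i.i.d., or that it is bounded. Then*
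$$R_n=O(\log n\,(\log\log n)^5).$$

*(b) Under (N2), for i.i.d. noise and every $\varepsilon>0$,*
$$R_n=O\big(n^{2/\alpha-1}(\log n)^{2/\alpha+\varepsilon}\big).$$

*(c) In (b), suppose also that for some $\kappa\in(\alpha,2)$ and $c_1,c_2>0$,*
$$\mathbb P(|g'w_1|>x)\ge c_1x^{-\kappa},\qquad \mathbb P(|w_1|>x)\le c_2x^{-\kappa}\qquad(x\ge1,\ |g|=1).$$
*Then $R_n=O((\log n)^{2/\alpha+2/\kappa+\varepsilon})$.*

*Proof.* For i.i.d. noise we may compute $\Gamma_n$ in the linear span of the support. There $\liminf\lambda_{\min}(S_n)/n>0$, by truncation and the strong law. Also $|w_n|=o(n^{1/\alpha})$. Hence $\Gamma_n=O(n^{2/\alpha-1})$. In the other cases of (a), $\Gamma_n=O(1)$ directly. This proves (a) and (b).

For (c), choose $K\ge1$ so that $\mathbb P(|g'w_1|>x,\ |w_1|\le Kx)\ge c_1x^{-\kappa}/2$. Take a finite $1/(2K)$-net of the unit sphere, and let $n=2^j$ and $x^\kappa=n/(\log n)^\varepsilon$.

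Except with a probability summable in $j$, each net point $g$ has a sample $k\le n$ with $|g'w_k|>x$ and $|w_k|\le Kx$. Then $\lambda_{\min}(S_n)\ge x^2/4$. Since $|w_n|^\kappa\lesssim n(\log n)^{1+\varepsilon}$, we get $\Gamma_n\lesssim(\log n)^{(2+4\varepsilon)/\kappa}$. ∇∇∇

**Remarks.** 1. In (a) and (c), $\sum k^{-\varepsilon}|e_k|^2<\infty$ for every $\varepsilon>0$, so the exponent $1/2$ of [1] is removed. Case (c) includes Cauchy noise, which has no mean.

2. Open-loop prediction is also covered. Let $\Phi_0$ be stable and the input deterministic and bounded. Lemma 2.1 applied to $(\Phi_0,G_0)$, together with (3.18), gives $h_k\lesssim\Gamma_{k-1}$. By Theorem 3.1, $\sum_{k\le n}|\tilde z_k-w_k|^2$ then obeys the bound (3.9).

3. Where the logarithm laws of [6, 7] apply, they are sharper than (a) by iterated logarithms. They require moments above two and a narrower plant class.

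## 4. LOWER BOUNDS FOR ARBITRARY CONTROLLERS

Consider the scalar plants

$$z_k=u_{k-1}+w_k+cw_{k-1},\qquad |c|\le\tfrac12,\qquad z_k^*=0. \tag{4.1}$$

They satisfy the passivity and minimum phase conditions. A *controller* is any rule making $u_k$ a measurable function of $z_1,\dots,z_k$ and an independent random seed. Equivalently, $u_k$ is a function of the seed and $y_1,\dots,y_k$, where

$$y_k=z_k-u_{k-1}=w_k+cw_{k-1}.$$

The sequence $y_k$ does not depend on the control, and $e_{k+1}=u_k+cw_k$.

**Theorem 4.1.** *Let the $w_k$ be independent and satisfy (2.2). Suppose they have densities $\varphi_k$, not depending on $c$, such that for some $\kappa_0$ and all $k,\delta$,*

$$\int\big(\sqrt{\varphi_k(x+\delta)}-\sqrt{\varphi_k(x)}\big)^2dx\le\kappa_0\delta^2 . \tag{4.2}$$

*Then for every controller and Lebesgue almost every $c$,*

$$\Gamma_{n-1}=O\big((1+R_n)(\log n)^4\big)\quad\text{a.s.}$$

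Condition (4.2) holds when the Fisher informations for location are bounded. In particular, it holds for any law convolved with a standard Gaussian.

*Proof.* Let $\mathbb P_c$ be the law of the seed and the sequence $y$. Under $\mathbb P_c$, $cw_k$ equals

$$m_k(c)=c\sum_{l=0}^{k-1}(-c)^ly_{k-l},$$

and $y_{k+1}$ has conditional density $\varphi_{k+1}(\cdot-m_k(c))$. Put $W_k=\sum_{l\le k}y_l^2$. Since $\sum_{l\ge0}(l+1)2^{-l}=4$,

$$\Big|\frac{dm_k}{dc}-y_k\Big|\le3\sqrt{W_{k-1}},\qquad \sum_{l\le k}(m_l(c)-m_l(\bar c))^2\le16(c-\bar c)^2W_k . \tag{4.3}$$

Fix $j\ge1$. Let $\sigma$ be the first $k$ with $W_k>4^j$, and put $\Delta=2^{-j}j^{-2}$. Define

$$\mathcal A_j(c)=\{\sigma<\infty,\ \ |y_\sigma|\ge6\cdot2^j,\ \ |u_\sigma+m_\sigma(c)|<\Delta|y_\sigma|/4\}.$$

On this event, (4.3) shows that $dm_\sigma/dc$ has constant sign and modulus at least $|y_\sigma|/2$ on $[-\frac12,\frac12]$. So $\mathcal A_j(c)$ and $\mathcal A_j(\bar c)$ are disjoint when $|c-\bar c|\ge\Delta$.

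Compare $\mathbb P_c$ and $\mathbb P_{\bar c}$ on the data up to $\min(\sigma,n)$. By (4.2) and (4.3), the conditional Hellinger affinities fall short of one by amounts whose sum is at most $8\kappa_0(c-\bar c)^24^j$ along every path. By backward induction, the affinity of the stopped laws falls short of one by at most the same amount. The triangle inequality in $L^2$, followed by $n\to\infty$, gives

$$\mathbb P_c(\mathcal A_j(c))\le2\,\mathbb P_{\bar c}(\mathcal A_j(c))+32\kappa_0(c-\bar c)^24^j .$$

Average this over $N=\lceil j^{5/4}\rceil$ values of $c$ spaced by $\Delta$, with $\bar c$ the first of them, and use disjointness. Then tile $[-\frac12,\frac12]$ by intervals of length $N\Delta$, leaving a shorter remainder. This gives

$$\int_{-1/2}^{1/2}\mathbb P_c(\mathcal A_j(c))\,dc\le\frac2N+32\kappa_0N^2j^{-4}+N\Delta .$$

The right side is summable in $j$. So for almost every $c$, almost surely only finitely many $\mathcal A_j(c)$ occur.

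Now let $g_k=w_k^2/(1+S_{k-1})$, and suppose that $g_k\ge36^2$. Take the least $j\ge1$ with $4^j\ge W_{k-1}$. Since $W_{k-1}\le\frac94S_{k-1}$, we have $4^j\le9(1+S_{k-1})$. Hence $|y_k|\ge|w_k|/2\ge6\cdot2^j$, and $\sigma=k$.

Distinct such $k$ therefore have distinct $j$. For all but finitely many of them $\mathcal A_j(c)$ fails, which means that

$$e_{k+1}^2\ge\Delta^2y_k^2/16\ge g_k/(576\,j^4).$$

Finally, $j\lesssim\log k$ by (2.2). ∇∇∇

**Corollary 4.1.** *For each $\alpha\in(0,2)$ there is a symmetric i.i.d. noise with $\mathbb E|w_1|^\alpha<\infty$ such that, for every controller and almost every $c$ in (4.1),*

$$\limsup_{n\to\infty}R_n(\log n)^6/n^{2/\alpha-1}=\infty\quad\text{a.s.}$$

*Proof.* Let $w_k$ be the sum of a standard Gaussian and an independent variable $\zeta_k$. The latter takes each of the values $\pm a_j$ with probability $1/(2n_j)$, and is otherwise zero. Here $a_j=(n_j/j^2)^{1/\alpha}$. The integers $n_j\ge2$ grow so fast that $a_j$ increases, $n_j\ge2n_{j-1}$, and $\log n_j\ge j^{4/\alpha}(1+a_{j-1}^2)$. Then $\mathbb E|\zeta_1|^\alpha=\sum j^{-2}$.

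By the second Borel–Cantelli lemma, infinitely many intervals $(n_j/2,n_j]$ contain a sample with $|\zeta_k|=a_j$. For such a large $j$, take the first $k$ with $|\zeta_k|\ge a_j$. Then $|w_k|\ge a_j/2$ and $1+S_{k-1}\lesssim n_j(1+a_{j-1}^2)$. Hence $\Gamma_{n_j}\gtrsim n_j^{2/\alpha-1}/\log n_j$ along these $j$. Apply Theorem 4.1. ∇∇∇

The last result shows that the noise conditions of [1] alone allow no prescribed rate better than $o(n)$.

**Theorem 4.2.** *Let $\chi(n)\to\infty$. There is a family of noises, indexed by $c$, with*

$$\mathbb E[w_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[w_k^2\mid\mathcal F_{k-1}]\le2,\qquad \sum_{k\le n}w_k^2\le5n,$$

*such that for every controller and almost every $c$ in (4.1), $\limsup R_n\chi(n)/n=\infty$ almost surely.*

*Proof.* Draw $c$ uniformly from $[-\frac12,\frac12]$. Positive integers $a_j$ with $a_{j+1}\ge2a_j$ will be chosen below. Call $[a_j^2,2a_j^2)$ the $j$th window.

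Define a sequence $\zeta_k$, independent of $c$, as follows. In window $j$, until a nonzero value has occurred, $\zeta_k$ takes each of the values $\pm a_j$ with probability $1/(2a_j^2)$. In all other cases $\zeta_k=0$. The windows are independent, and each contains a nonzero value, or *spike*, with probability at least $1-e^{-1}$.

With further independent variables $\upsilon_k$ uniform on $[0,1)$, set

$$y_k=\zeta_k+\lfloor cw_{k-1}+\upsilon_k\rfloor,\qquad w_k=y_k-cw_{k-1}.$$

The rounding is unbiased and $|w_k-\zeta_k|<1$. Also $\sum_{k\le n}\zeta_k^2\le4n/3$. The three noise properties follow for every $c$.

Let $y^{[j]}$ be the integer sequence obtained by suppressing all spikes from window $j$ on. Its law depends only on $a_1,\dots,a_{j-1}$. In this modified process, $|w_k|<1$ after the last remaining window. The next observation is then zero with probability $1-|cw_k|$, in which case $|w_{k+1}|\le|w_k|/2$. So at every late time, the conditional probability that all later observations vanish is at least $\prod_{l\ge1}(1-2^{-l})>0$. By Lévy's zero–one law, $y^{[j]}$ is almost surely eventually zero.

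Thus $y^{[j]}$ has a countable range, and it lies in some finite set $\mathcal Y_j$ with probability at least $1-2^{-j}$. Put $\Delta_j=2^{-j}/|\mathcal Y_j|$. Choose $a_j$ so large that $\Delta_ja_j\ge1$ and $\Delta_j^2\chi(2a_j^2)\ge j$.

If window $j$ has a spike at time $k$, then $u_k$ is a function of $y^{[j]}$, $k$, $\zeta_k$ and the seed. The last three are independent of $c$. Given them, $u_k/\zeta_k$ takes at most $|\mathcal Y_j|$ values on the event $y^{[j]}\in\mathcal Y_j$. Hence the probability of a spike with $|c+u_k/\zeta_k|\le\Delta_j$ is at most $3\cdot2^{-j}$.

By the two Borel–Cantelli lemmas, infinitely many windows have a spike with

$$|e_{k+1}|=|u_k+cw_k|\ge\Delta_ja_j-\tfrac12\ge\Delta_ja_j/2 .$$

For these windows, $R_n\chi(n)/n\ge j/8$ at $n=2a_j^2$. Fubini's theorem completes the proof. ∇∇∇

**Remarks.** 1. With $\chi(n)=\log n$, Theorem 4.2 contradicts assertion (3.9e) of the report [1]. The proof there infers that the weighted stability measure tends to zero from a Cesàro bound on the regressors. Such a bound permits isolated regressors of size $\sqrt k$.

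2. By Theorem 3.2, the present controller does achieve $\sum k^{-1/2-\varepsilon}|e_k|^2<\infty$ for every $\varepsilon>0$ whenever $\Gamma_n=O(\sqrt n)$. For symmetric i.i.d. noise with a moment of order α, Corollaries 3.1 and 4.1 show that this conclusion can be guaranteed exactly when $\alpha\ge4/3$.

## 5. CONCLUSIONS

Weights and probing impulses selected from one stability measure give a recursive tracker whose regret is at most $\Gamma_n$ times a power of $\log n$. This holds for square, minimum phase ARMAX plants with unit delay under the passivity condition. The noise may be any martingale difference sequence with bounded conditional variance, or any conditionally symmetric sequence with a bounded conditional moment of known positive order. The lower bounds show that the factor $\Gamma_n$ cannot be avoided in general.

The best power of the logarithm is not determined here. Longer delays, asymmetric noise of infinite variance, and the time-varying models and unbounded references admitted in [1] are not covered.

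## APPENDIX

Write $\ell=\ell(i)$ throughout.

**Lemma A1.** *Assume the noise conditions. Let $y_k\in\mathbb R^d$ be $\mathcal F_{k-1}$-measurable and almost surely of polynomial growth. Almost surely, for all large $i$, all $n\le\exp2^i$ and all vectors $v,g$,*

$$\sum_{k\le n}(v'y_k)^2+g'S_ng\le2\sum_{k\le n}(v'y_k+g'w_k)^2+\ell(|v|^2+|g|^2).$$

*Proof.* Put $H_k=I+\sum_{j\le k}y_jy_j'$ and $\phi_k=y_k'H_k^{-1}y_k$. Let $T$ be the last $k\le\exp2^i$ with $\sum_{j\le k}\phi_j\le i2^i$. Then $\{k\le T\}\in\mathcal F_{k-1}$. Since $\sum_{j\le k}\phi_j\le\log\det H_k\lesssim\log k$, we have $T=\lfloor\exp2^i\rfloor$ for large $i$.

Let $w_k^\flat=w_k$ under (N1), and $w_k^\flat=w_k1\{|w_k|^2\le\ell\}$ under (N2). These are martingale differences. With $Z_k=\sum_{j\le k}y_jw_j^{\flat\prime}$,

$$\mathbb E[\operatorname{tr}Z_k'H_k^{-1}Z_k\mid\mathcal F_{k-1}]\le\operatorname{tr}Z_{k-1}'H_{k-1}^{-1}Z_{k-1}+\mu\ell^{1-\alpha/2}\phi_k .$$

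By optional stopping and Markov's inequality, each of the bounds

$$\max_{k\le T}\operatorname{tr}Z_k'H_k^{-1}Z_k\le\frac{\ell}{16},\qquad \sum_{k\le T}\phi_k1\{w_k\ne w_k^\flat\}\le\frac1{16}$$

fails with probability at most $16\mu i^{-3}$. So both hold for large $i$.

Split $w_k$ into $w_k^\flat$ and the remainder. Since $(v'y_k)^2\le\phi_k\,v'H_nv$ for $k\le n$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}2\Big|\sum_{k\le n}(v'y_k)(g'w_k)\Big|&\le\tfrac12\sqrt{v'H_nv}\,\big(\sqrt\ell\,|g|+\sqrt{g'S_ng}\big)\\&\le\tfrac12v'H_nv+\tfrac14\ell|g|^2+\tfrac14g'S_ng .\end{aligned}$$

Expanding $\sum(v'y_k+g'w_k)^2$ proves the claim. ∇∇∇

*Proof of Lemma 2.1.* Put

$$x_k^{(j)}=\Phi^jx_{k-j}^w+x_k^*,\qquad g_j=(\Phi^jG)'v,\qquad T_j=\sum_{k=1}^n(v'x_k^{(j)})^2 .$$

Then $v'x_k^{(j)}=v'x_k^{(j+1)}+g_j'w_{k-j-1}$. The sequence $y_m=x_{m+j+1}^{(j+1)}$ is predictable and of polynomial growth, and the terms with $k\le j+1$ contain no noise. For $0\le j<d$, Lemma A1 therefore gives

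$$T_{j+1}+g_j'S_{n-j-1}g_j\le2T_j+K\ell|v|^2.$$

By induction,

$$g_j'(\ell I+S_{n-d})g_j\lesssim T_0+\ell|v|^2,\qquad 0\le j<d. \tag{A1}$$

Call $k$ a *jump* if $w_k'(\ell I+S_{k-1})^{-1}w_k>1$. Each jump at least doubles $\det(\ell I+S_k)$. So for large $i$ there are at most $i2^i$ jumps up to time $\exp2^i$. The probability that one of the first $i2^i$ jumps is followed within $d$ steps by a sample with $|w_m|^2>\ell$ is at most $d\mu i^{-3}$. Hence this does not happen for large $i$.

For each $m\le\exp2^i$, it follows that either $|w_m|^2\le\ell$ or none of $m-d+1,\dots,m-1$ is a jump. In the second case, $\ell I+S_{m-1}\le2^d(\ell I+S_{m-d})$. In both cases,

$$w_m'(\ell I+S_{n-d})^{-1}w_m\le2^d\,\Gamma_n\qquad(m\le n). \tag{A2}$$

By (A1), (A2) and the Cauchy–Schwarz inequality,

$$\max_{m\le n}(g_j'w_m)^2\lesssim\Gamma_n(T_0+\ell|v|^2),\qquad 0\le j<d.$$

Finally, the Cayley–Hamilton theorem gives $\Phi^j=\sum_{l<d}c_{jl}\Phi^l$ for all $j\ge0$. The coefficients obey the recursion defined by the characteristic polynomial of the stable matrix $\Phi$, so $\sum_{j,l}|c_{jl}|<\infty$. Summing over $j$ proves the lemma. ∇∇∇
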